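# Funnels without energy diffusion: microcanonical Langevin dynamics is polynomially faster than Hamiltonian dynamics on hierarchical Gaussian posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Microcanonical Langevin Monte Carlo (MCLMC) outperforms Hamiltonian Monte Carlo (HMC) in experiments, although for simple high-dimensional targets its dynamics resembles ordinary Langevin dynamics. We prove that the two can differ by a power of the dimension on a standard Bayesian posterior.

We work in continuous time, with $n$ latent variables that share one unknown scale. The coordinates are centered, and the scale is multiplied by a factor of order $\sqrt n$. Consider the Gaussian linear model with a well-conditioned design, unit noise, true scale $\tau_0\le1$, and a gamma prior of shape greater than two on the variance. For typical data, MCLMC attains the smallest relaxation time possible at its speed, up to a constant. HMC and underdamped Langevin dynamics are slower by a factor of order at least $\min(\sqrt n,\tau_0^{-2})$, for every trajectory length and every friction.

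The potential has a Hessian that is unbounded below. The proof uses an identity that removes dilations from Bochner's formula. It yields a criterion for general log-concave likelihoods, in which curvature needs to be controlled only on average at each scale.

## 1. Introduction

Hierarchical models are among the main sources of high-dimensional distributions $\pi\propto e^{-S(x)}$ in statistics. In the basic case, latent variables $\theta\in\mathbb R^n$ have the prior $N(0,\tau^2I)$, the scale $\tau$ has a prior $e^{-U(\tau)}$, and the data contribute a likelihood $e^{-\ell(\theta)}$:

$$
S=\frac{|\theta|^2}{2\tau^2}+n\log\tau+\ell(\theta)+U(\tau). \tag{1}
$$

When the data say little about $\tau$, the posterior is a funnel (Neal, 2003; Fernandez-de-Retana and Almeida, 2026).

Hamiltonian Monte Carlo (Duane et al., 1987) has a known difficulty here. The potential varies by order $n$ along the funnel, while a momentum refreshment changes the energy by order $\sqrt n$. The energy must therefore perform a long random walk (Neal, 2011; Betancourt and Girolami, 2015).

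Robnik and Seljak (2023) proposed MCLMC, building on Robnik et al. (2022) and on isokinetic molecular dynamics (Evans et al., 1983). Its particle has constant speed, and the noise only turns the velocity. They proved invariance and ergodicity, and reported gains over HMC on hierarchical models. Robnik et al. (2024) report further gains. These comparisons also involve the integrator and the absence of a Metropolis test. They leave open whether the microcanonical dynamics is itself faster.

The natural benchmark is $\sqrt{C_P}$, where $C_P$ is the Poincaré constant of $\pi$. No sampler with standard velocities relaxes faster than this (Eberle and Lörler, 2024). Langevin dynamics and randomized HMC attain the benchmark when $S$ is convex, or when its Hessian is bounded below by a constant times $-1/C_P$ (Cao et al., 2023; Eberle and Lörler, 2024). Lu (2026) proves an entropic analogue for convex $S$. On such targets MCLMC can gain at most a constant. The potential (1) is outside this theory, since the term $n\log\tau$ contributes curvature $-n/\tau^2$.

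We show that MCLMC attains the benchmark on hierarchical Gaussian posteriors, and that the canonical samplers miss it when the signal is weak. Under the assumptions in the abstract, with $\tau_*=\max(\tau_0,n^{-1/4})$, Theorem 10 gives the following optimally tuned relaxation times.

| Dynamics | any $\tau_0\le1$ | weak signal, $\tau_0\le n^{-1/4}$ |
|---|---|---|
| MCLMC | $\asymp\tau_*^{-1}$ | $\asymp n^{1/4}$ |
| HMC, underdamped Langevin | $\gtrsim\tau_*^{-3}$ | $\gtrsim n^{3/4}$ |

The reason is thermodynamic. A move along the funnel dilates $n$ coordinates at once. Hamiltonian motion does this adiabatically, and the resulting change of temperature pushes back. Constant speed keeps the kinetic temperature fixed. The main work is to show that this survives the data, which shift and deform the funnel.

Section 2 defines the dynamics, and Section 3 gives the lower bound for canonical samplers. Section 4 shows that MCLMC is controlled by a traceless Hessian estimate. Section 5 proves that estimate for hierarchical targets. Section 6 applies it to Gaussian and to Lipschitz likelihoods.

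## 2. Dynamics

The position is

$$
x=(\theta,s)\in\Omega=\mathbb R^n\times(0,\infty),\qquad s=\alpha\tau,\qquad \alpha^2=An,\qquad d=n+1,
$$

where $A$ is a constant. With this scaling, the prior on $\theta$ gives $s$ and each $\theta_i$ curvature of the same order $\tau^{-2}$. All samplers are compared in these coordinates.

We write $\|\cdot\|$ for equilibrium $L^2$ norms and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. Let $\mathcal L=\Delta-\nabla S\cdot\nabla$, and let $C_P$ be the best constant in $\operatorname{Var}_\pi f\le C_P\|\nabla f\|^2$. The standing assumption is:

**(S)** $S$ is smooth on $\Omega$, $e^{-S}$ is integrable, $1/s$ and $|\nabla S|$ belong to $L^4(\pi)$, and $C_P<\infty$.

MCLMC is the Stratonovich equation

$$
dx=u\,dt,\qquad du=-\frac{(I-uu^T)\nabla S}{d-1}\,dt+\eta\,(I-uu^T)\circ d\mathbf W,\qquad |u|=1 .
$$

It preserves the product of $\pi$ and the uniform measure on the sphere (Robnik and Seljak, 2023). We speed up time by $\sqrt d$, so that the velocity $v=\sqrt d\,u$ has identity covariance, as in HMC. The generator is then

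$$
\mathcal G=B-\gamma\mathcal N,\qquad 
B=\sqrt d\Big(u\cdot\nabla_x-\frac{(I-uu^T)\nabla S}{d-1}\cdot\nabla_u\Big),\qquad 
\mathcal N=-\frac{\Delta_u}{d-1},
$$

with $\gamma=\sqrt d\,(d-1)\eta^2/2$. The drift $B$ is antisymmetric. Let $\Pi$ denote the average over $u$. The operator $\mathcal N$ fixes linear functions of $u$, and $\mathcal N\ge I-\Pi$.

The canonical samplers follow the Hamiltonian flow of $E=S+|p|^2/2$. We consider three of them:

- Langevin dynamics with friction $\gamma$;
- randomized HMC with refreshment rate $\gamma$;
- HMC with a full refreshment after each trajectory of duration $T$.

The relaxation time of a semigroup $P_t$ is the first $t$ at which its norm on mean-zero $L^2$ functions is at most $1/e$. For fixed-duration HMC we use $T$ divided by the spectral gap of the position chain. Let $t_{\rm mic}$ be the infimum of the MCLMC relaxation time over $\gamma$. Let $t_{\rm can}$ be the infimum over the three canonical samplers and their parameters. Non-explosion and operator domains are treated in the Appendix.

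At the relaxation time $t$ of a stationary Markov process, every square-integrable observable $g$ satisfies

$$
\mathbb E(g_t-g_0)^2\ge2(1-e^{-1})\operatorname{Var}g\ge\operatorname{Var}g. \tag{2}
$$

This gives a short form of the lower bound of Eberle and Lörler (2024).

**Lemma 1** (Speed limit). *Consider a stationary Markov process whose position has law $\pi$ and absolutely continuous paths, with $\mathbb E[\dot x\dot x^T\mid x]=I$. Its relaxation time is at least $\sqrt{C_P}$.*

*Proof.* For $f\in C_c^\infty(\Omega)$ we have $\mathbb E(f(x_t)-f(x_0))^2\le t^2\|\nabla f\|^2$. Apply (2) and optimize over $f$. ∎

## 3. Canonical dynamics

Frequent refreshment makes the position diffuse, and rare refreshment freezes the energy. The next result combines these two familiar obstructions. Bounds based on energy fluctuations go back at least to Caracciolo et al. (1994), and the martingale argument is that of Lyons and Zheng (1988).

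**Theorem 2** (Energy bottleneck). *Assume (S) and $\operatorname{Var}_\pi S<\infty$. Then*

$$
t_{\rm can}\ge\frac12\sqrt{C_P}\,\sqrt{\frac{\operatorname{Var}_\pi S}{d}} .
$$

*Proof.* Consider stationary Langevin dynamics or randomized HMC on $[0,t]$. Reversing time and flipping $p$ preserves the law of the path.

The generator maps $E$ to a function that is even in $p$. Write the martingale decomposition of $E$ along the path and along the reversed path, and subtract. The drift integrals cancel, leaving $E_t-E_0=(M-M')/2$. Each of the two martingales has second moment at most $2\gamma d\,t$.

Now take $f\in C_c^\infty(\Omega)$. The generator maps $p\cdot\nabla f$ to an even function minus $\gamma p\cdot\nabla f$. The same subtraction gives

$$
f(x_t)-f(x_0)=\int_0^tp\cdot\nabla f\,dt'=\frac{M-M'}{2\gamma},
$$

where each martingale now has second moment $2\gamma t\|\nabla f\|^2$. At the relaxation time, (2) yields

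$$
\operatorname{Var}_\pi S\le2\gamma d\,t,\qquad C_P\le2t/\gamma. \tag{3}
$$

Multiplying these proves the claim for the first two samplers.

For fixed-duration HMC, the change of $S$ in one step is minus the change of kinetic energy. Its second moment is at most $2d$, so the gap is at most $d/\operatorname{Var}_\pi S$. As in Lemma 1, the gap is also at most $T^2/(2C_P)$. Take the geometric mean of these bounds. ∎

## 4. Microcanonical dynamics

For a matrix $Y$, let $Y^\circ$ be its symmetric traceless part. Define

$$
\mathsf Mf=\Big(\nabla^2f+\frac{\nabla f\otimes\nabla S}{d-1}\Big)^{\!\circ}.
$$

**Lemma 3** (The trace drops out). *For $f\in C_c^\infty(\Omega)$,*

$$
B(v\cdot\nabla f)=\mathcal Lf+v\cdot(\mathsf Mf)v .
$$

*The last term has zero velocity average and norm at most $\sqrt2\,\|\mathsf Mf\|$.*

*Proof.* Direct differentiation gives

$$
B(v\cdot\nabla f)=v\cdot\nabla^2f\,v+\frac{(v\cdot\nabla f)(v\cdot\nabla S)}{d-1}-\frac d{d-1}\nabla S\cdot\nabla f .
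$$

Since $|v|^2=d$, we have $v\cdot Yv=\operatorname{tr}Y+v\cdot Y^\circ v$ for every $Y$. Finally, the velocity average of $(v\cdot Y^\circ v)^2$ is $2d|Y^\circ|^2/(d+2)$. ∎

With Gaussian velocities the full Hessian would appear in place of $\mathsf Mf$. For a dilation, that Hessian has norm $\sqrt d$ and its traceless part is zero.

Passing from such an estimate to a rate is a standard step in hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023). We use the following theorem of Wei (2018, Theorem 1.3), as do Eberle and Lörler (2026). If $\mathcal G$ generates a contraction semigroup on a complex Hilbert space and $\|(\mathcal G-i\omega)F\|\ge\Psi\|F\|$ for all real $\omega$ and all $F$ in its domain, then $\|e^{t\mathcal G}\|\le e^{2-\Psi t}$. We have rounded his constant up to $2$.

**Theorem 4** (Ballistic criterion). *Assume (S). Suppose $\Gamma\ge1$ and $\|\mathsf Mf\|\le\Gamma\|\mathcal Lf\|$ for all $f\in C_c^\infty(\Omega)$. Then MCLMC with $\gamma=\Gamma/\sqrt{C_P}$ satisfies*

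$$
\|P_tF\|\le\exp\Big(2-\frac t{32\,\Gamma\sqrt{C_P}}\Big)\|F\|
$$

*for all mean-zero $F$. In particular, $t_{\rm mic}\le96\,\Gamma\sqrt{C_P}$.*

*Proof.* Let $F$ be a mean-zero function in the domain. Put $G=(\mathcal G-i\omega)F$, $\varphi=\Pi F$ and $F^\perp=F-\varphi$. By Lemma 12(c) in the Appendix,

$$
\gamma\|F^\perp\|^2\le\|G\|\|F\|. \tag{4}
$$

Split $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the spectral projection onto $\{-\mathcal L\le\omega^2\}$. This projection vanishes unless $\omega^2\ge1/C_P$. Define

$$
f=(-\mathcal L)^{-1}\varphi_2,\qquad \Phi=\frac{\varphi_1}{i\omega}+v\cdot\nabla f,
$$

omitting the first term if $\varphi_1=0$. The spectral theorem gives

$$
\|\nabla\varphi_1\|\le|\omega|\|\varphi_1\|,\qquad\|\nabla f\|\le\min(\sqrt{C_P},|\omega|^{-1})\|\varphi_2\|.
$$

Hence $\|\Phi\|\le\sqrt{C_P}\|\varphi\|$. By Lemma 3, $(-B-\gamma\mathcal N+i\omega)\Phi=\varphi+R$, where

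$$
R=-\frac{v\cdot\nabla\varphi_1}{i\omega}-v\cdot(\mathsf Mf)v+(i\omega-\gamma)\,v\cdot\nabla f .
$$

Here $\Pi R=0$ and $\|R\|\le(2+\sqrt2\,\Gamma+\Gamma)\|\varphi\|$.

We may use $\Phi$ as a test function, because $f$ and $\varphi_1$ are limits of $C_c^\infty$ functions in the graph norm of $\mathcal L$, by Lemma 12(a). Thus $\langle G,\Phi\rangle=\|\varphi\|^2+\langle F^\perp,R\rangle$, and consequently

$$
\|F\|\le\|\varphi\|+\|F^\perp\|\le\sqrt{C_P}\|G\|+(4+\sqrt2)\Gamma\|F^\perp\|.
$$

Insert (4) and use Young's inequality to obtain $\|F\|\le32\,\Gamma\sqrt{C_P}\|G\|$. Wei's theorem completes the proof. ∎

## 5. Hierarchical targets

Let $S$ be given by (1), with $\ell$ smooth and convex. At each scale $\tau$, put

$$
z=\theta/\tau,\qquad L(z)=\ell(\tau z),\qquad H=\nabla^2L .
$$

The conditional law of $z$ has density proportional to $e^{-|z|^2/2-L}$. We denote its expectation by $\mathbb E_\tau$. The marginal density of $y=\log\tau$ is written $e^{-W(y)}$. Define

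$$
\begin{aligned}
w_*&=(I+H)^{-1}(z-\nabla L),\\
q&=|z|^2-(z-\nabla L)\cdot w_*+\tau^2U''+2\tau U',\\
V&=|w_*|^2/n-q .
\end{aligned} \tag{5}
$$

The scalar $q$ is the curvature that remains along the funnel once dilations are removed.

For $f\in C_c^\infty(\Omega)$, let $r=\partial_sf/s$ and $w=\nabla_\theta f/\tau$. Thus $r$ is the rate at which the vector field $\nabla f$ changes $\log\tau$.

**Lemma 5** (Dilation identity).

$$
\|\mathcal Lf-r\|^2=\int\Big[\,|\nabla^2f-rI|^2+(w-rw_*)\cdot(I+H)(w-rw_*)+q\,r^2\Big]d\pi. \tag{6}
$$

*Proof.* Start from the integrated Bochner formula

$$
\|\mathcal Lf\|^2=\int\big(|\nabla^2f|^2+\nabla f\cdot\nabla^2S\,\nabla f\big)d\pi .
$$

Substitute $|\nabla^2f|^2=|\nabla^2f-rI|^2+2r\Delta f-(n+1)r^2$ and $\Delta f=\mathcal Lf+\nabla S\cdot\nabla f$. This gives

$$
\|\mathcal Lf-r\|^2=\int\big[|\nabla^2f-rI|^2+\nabla f\cdot\nabla^2S\,\nabla f+2r\nabla S\cdot\nabla f-nr^2\big]d\pi .
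$$

The direction $\nabla f$ corresponds to $\delta\theta=\tau w$ and $\delta\tau=\tau r$. Therefore

$$
\begin{aligned}
\nabla S\cdot\nabla f&=(z+\nabla L)\cdot w+r\,(n-|z|^2+\tau U'),\\
\nabla f\cdot\nabla^2S\,\nabla f&=w\cdot(I+H)w-4r\,z\cdot w+r^2(3|z|^2-n+\tau^2U'').
\end{aligned}
$$

All terms $nr^2$ cancel. Apart from $|\nabla^2f-rI|^2$, the integrand becomes

$$
w\cdot(I+H)w-2r\,w\cdot(z-\nabla L)+r^2(|z|^2+\tau^2U''+2\tau U').
$$

Completing the square in $w$ gives (6). ∎

The trace of the Hessian is also used to offset negative curvature in dimensional Brascamp–Lieb inequalities (Nguyen, 2014; Kolesnikov and Milman, 2017). Those arguments need a pointwise curvature bound. That is too much to ask here: in the weak-signal example below, $q$ has conditional mean of order one and fluctuations of order $n^{1/4}$.

Instead we use the mixed derivatives in (6). They force $r$ to be nearly constant at each scale, so only an average of $q$ matters. This resembles the two-scale method of Grunewald et al. (2009).

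Suppose there are constants $K,\Lambda\ge0$ and a function $\kappa(\tau)$, with $1\le\kappa\le(A-5)n$, such that the following hold.

- **(H1) Regularity.** $\Delta\ell\le n\Lambda$ and $\tau^2U''+3\tau U'\le n(1+\Lambda\tau^2)$.
- **(H2) Averaged curvature.** $n\log\mathbb E_\tau e^{V/n}\le\kappa(\tau)+\Lambda\tau^2$ for all $\tau$.
- **(H3) A one-dimensional Hardy inequality.** For all $g\in C_c^\infty(\mathbb R)$,
$$
\int\kappa g^2e^{-W}dy\le\int\big[K(g'-W'g)^2+\Lambda\tau^2g^2\big]e^{-W}dy .
$$

In (H2), Gaussian fluctuations of $V$ of size $\sqrt n$ cost only a constant.

**Lemma 6** (Averaging). *Under (S), (H2) and (H3),*

$$
\mathcal E:=\frac12\|\nabla^2f-rI\|^2+\frac{\|w\|^2}{2n}+\|r\|^2\le\Big(2+4K+\frac{5\Lambda C_P}{\alpha^2}\Big)\|\mathcal Lf\|^2 .
$$

*Proof.* Since $H\ge0$, the last two terms in (6) sum to at least

$$
\frac{|w-rw_*|^2+r^2|w_*|^2}n-Vr^2\ge\frac{|w|^2}{2n}-Vr^2 .
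$$

It follows that

$$
\|\nabla^2f-rI\|^2+\frac{\|w\|^2}{2n}+\|r\|^2\le2\|\mathcal Lf\|^2+\int(V+3)r^2d\pi. \tag{7}
$$

Let $\bar r=\mathbb E_\tau r$. The conditional law is $1$-strongly log-concave, so the Bakry–Émery criterion (Bakry et al., 2014) gives

$$
\operatorname{Ent}_\tau(r^2)\le2\mathbb E_\tau|\nabla_zr|^2,\qquad \mathbb E_\tau r^2\le\bar r^2+\mathbb E_\tau|\nabla_zr|^2 .
$$

The variational formula for entropy gives

$$
\mathbb E_\tau[Vr^2]\le n\operatorname{Ent}_\tau(r^2)+\big(n\log\mathbb E_\tau e^{V/n}\big)\,\mathbb E_\tau r^2 .
$$

Combining these with (H2),

$$
\mathbb E_\tau[(V+3)r^2]\le(2n+\kappa+3)\,\mathbb E_\tau|\nabla_zr|^2+4\kappa\bar r^2+\Lambda\tau^2\mathbb E_\tau r^2 .
$$

The mixed block of $\nabla^2f$ is $\nabla_\theta\partial_sf=\alpha\nabla_zr$. Hence $|\nabla^2f-rI|^2\ge2\alpha^2|\nabla_zr|^2$. Since $2n+\kappa+3\le\alpha^2$, the gradient term is absorbed by half of the first term in (7):

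$$
\mathcal E\le2\|\mathcal Lf\|^2+4\int\kappa\bar r^2e^{-W}dy+\Lambda\|\tau r\|^2. \tag{8}
$$

For a test function $\psi(y)$, we have $\int\psi\,\mathcal Lf\,d\pi=-\int\psi'\bar re^{-W}dy$. Thus

$$
\bar r'-W'\bar r=\mathbb E_\tau[\mathcal Lf].
$$

By (H3) and Jensen's inequality, the integral in (8) is at most $K\|\mathcal Lf\|^2+\Lambda\|\tau r\|^2$. Finally, $\alpha^2\|\tau r\|^2=\|\partial_sf\|^2\le C_P\|\mathcal Lf\|^2$. ∎

**Lemma 7** (The constraint force). *Under (S), (H1) and $A\ge5$, there is an absolute constant $C$ such that*

$$
\frac1{n^2}\int|\nabla S|^2|\nabla f|^2d\pi\le C\Big(A\,\mathcal E+\frac{\Lambda C_P}n\|\mathcal Lf\|^2\Big).
$$

*Proof.* Expanding $\|2\nabla g-g\nabla S\|^2\ge0$ gives $\int(|\nabla S|^2-2\Delta S)g^2d\pi\le4\|\nabla g\|^2$. Apply this to the components of $\nabla f$:

$$
\int|\nabla S|^2|\nabla f|^2d\pi\le8\|\nabla^2f\|^2+\int(4\Delta S-|\nabla S|^2)|\nabla f|^2d\pi. \tag{9}
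$$

We have $\Delta_\theta S=n/\tau^2+\Delta\ell$. With $a=|z|^2-n-\tau U'$,

$$
\alpha^2\tau^2\big(4\partial_s^2S-(\partial_sS)^2\big)=12a-a^2+8n+4(\tau^2U''+3\tau U').
$$

Since $12a-a^2\le36$, (H1) implies $4\Delta S-|\nabla S|^2\le Cn(\tau^{-2}+\Lambda)$.

It remains to insert three bounds into (9):

$$
\|\nabla^2f\|^2\le Cn\,\mathcal E,\qquad
\|\nabla f/\tau\|^2=\|w\|^2+\alpha^2\|r\|^2\le An\,\mathcal E,\qquad
\|\nabla f\|^2\le C_P\|\mathcal Lf\|^2 .
$$

Dividing by $n^2$ proves the claim. ∎

**Theorem 8** (Hierarchical targets). *Let $\ell$ be convex, and assume (S) and (H1)–(H3). There is an absolute constant $C$ such that*

$$
\sqrt{C_P}\le t_{\rm mic}\le C\sqrt{C_P}\,\Big(A(1+K)+\frac{\Lambda C_P}n\Big)^{1/2}.
$$

*Proof.* We have $|\mathsf Mf|\le|\nabla^2f-rI|+|\nabla f||\nabla S|/n$. Lemmas 6 and 7 therefore verify the hypothesis of Theorem 4 with $\Gamma^2=C(A(1+K)+\Lambda C_P/n)$. The lower bound is Lemma 1. ∎

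## 6. Applications

### 6.1 The hierarchical Gaussian linear model

The observations are $X\theta+\varepsilon$, where $\varepsilon$ is standard Gaussian and

$$
\lambda I\le X^TX\le I .
$$

A diagonal $X$ gives the "eight schools" model with $n$ schools, known population mean and comparable standard errors. The prior on $\tau$ is proportional to $\tau^{k-1}e^{-\tau^2/2}$, so $\tau^2$ has a gamma prior of shape $k/2$. The data are generated from the model with a true scale $\tau_0\in[0,1]$.

Fix $\lambda\in(0,1]$, $k>4$, $A\ge10$ and $\delta\in(0,1)$. In this subsection, constants and the meaning of "large $n$" depend only on these four numbers.

After a rotation of $\theta$, and up to an additive constant, $\ell=\frac12\sum_i(\sqrt{\lambda_i}\theta_i-\xi_i)^2$. Here $\lambda_i\in[\lambda,1]$, and the $\xi_i\sim N(0,1+\lambda_i\tau_0^2)$ are independent. Put $h_i=\lambda_i\tau^2$. Given $\tau$ and the data,

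$$
z_i=m_i+\frac{g_i}{\sqrt{1+h_i}},\qquad m_i=\frac{\sqrt{h_i}\,\xi_i}{1+h_i}, \tag{10}
$$

with independent standard Gaussians $g_i$.

Write $\xi_i^2=(1+\lambda_i\tau_0^2)(1+e_i)$, so that the $e_i$ are independent with mean $0$ and variance $2$. Define

$$
D=\Big(1-\frac{\tau_0^2}{\tau^2}\Big)\sum_i\frac{h_i^2}{(1+h_i)^2},\qquad
Z_p=\sum_ie_i\frac{(1+\lambda_i\tau_0^2)h_i}{(1+h_i)^p},\qquad
j=\frac{\sqrt n\,\tau^2}{1+\tau^2}.
$$

The sum in $D$ lies between $\lambda^2j^2$ and $j^2$. Integrating out $\theta$ gives

$$
W'=-k+\tau^2+\sum_i\Big(\frac{h_i}{1+h_i}-m_i^2\Big)=-k+\tau^2+D-Z_2. \tag{11}
$$

For a constant $C_0$ and large $n$, with probability at least $1-\delta$,

$$
\sum_i\xi_i^2\le3n,\qquad |Z_2|+|Z_3|\le C_0\,j\quad\text{for all }\tau. \tag{12}
$$

The first bound follows from Chebyshev's inequality. For the second, set $\zeta=\tau^2/(1+\tau^2)$. Then

$$
\frac{Z_p}j=\frac1{\sqrt n}\sum_ie_i\,\frac{(1+\lambda_i\tau_0^2)\lambda_i(1-\zeta)^{p-1}}{(1-\zeta+\lambda_i\zeta)^p}.
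$$

For $p=2,3$, the coefficients are uniformly bounded in $C^1[0,1]$. So this sum and its derivative have bounded variance at each $\zeta$. Its supremum therefore has bounded expectation, and Markov's inequality applies.

We now fix data satisfying (12). In particular, $|m|^2\le\frac14\sum\xi_i^2\le3n/4$ for every $\tau$. Set

$$
\tau_*=\max(\tau_0,n^{-1/4}),\qquad J=\sqrt n\,\tau_*^2,\qquad\varrho=\tau/\tau_*,
$$

$$
\varsigma=\operatorname{sgn}(\varrho-1),\qquad\Theta=1+|D|+j+J\varrho .
$$

Note that $1\le J\le\sqrt n$ and $\frac12\min(J\varrho^2,\sqrt n)\le j\le J\varrho^2$.

**Lemma 9** (The marginal of the scale). *For large $n$, there are positive constants $b,c,C$, with $b>1$, such that*

$$
\begin{cases}
|W'|+\Theta\le CJ&\text{if }|\log\varrho|\le b^2/J,\\
\varsigma W'\ge1+c\,\Theta&\text{otherwise.}
\end{cases}
$$

*Proof.* We take $b$ large and $n\ge b^2$.

In the first region, $\varrho$ and $1/\varrho$ are bounded, so $j\le CJ$. If $\tau_*=\tau_0$, then $|D|\le CJ^2|\log\varrho|\le CJ$. Otherwise $J=1$ and $|D|\le C$. Now use (11) and (12).

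In the second region, suppose first that $J<b$ and $\varrho<1$. Then $J\varrho\le be^{-b}$, $j\le J\varrho^2$ and $|D|\le J^2\varrho^2$. For large $b$, this gives $-W'\ge2$ and $\Theta\le2$.

In the remaining cases, either $\varrho>1$, or $J\ge b$ and hence $\tau_*=\tau_0$. Thus $D$ has sign $\varsigma$, and

$$
|D|\ge\lambda^2j^2|1-\varrho^{-2}|. \tag{13}
$$

The quantity $j|1-\varrho^{-2}|$ is at least $J|\varrho^2-1|/2$ when $\tau\le1$, and at least $\sqrt n(1-\varrho^{-2})/2$ when $\tau>1$. Both are at least $b/4$. To see this, use $J\min(1,|\log\varrho|)\ge b$ if $J\ge b$, and $\log\varrho>b$ otherwise.

Hence $|D|\ge\lambda^2bj/4$. Also $j\ge1/2$ when $\varrho>1$, while $k-\tau^2>3$ when $\varrho<1$. For large $b$, (11) and (12) give

$$
\varsigma W'\ge2+\tfrac12(\tau^2+|D|),\qquad j\le|D|.
$$

It remains to bound $J\varrho$ by $C(1+\tau^2+|D|)$.

- If $1/2\le\varrho\le2$, then $J\varrho\le Cj$.
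- If $\varrho<1/2$, then (13) gives $|D|\ge cJ^2\varrho^2$.
- If $\varrho>2$, then $|D|\ge cj^2$ and $J\varrho\le2j(1+\tau)$.

Each case gives the required bound. ∎

**Theorem 10** (Polynomial separation). *Fix $\lambda\in(0,1]$, $k>4$, $A\ge10$ and $\delta\in(0,1)$. There are $c,C>0$ and $n_0$ with the following property. For every $n\ge n_0$, every design with $\lambda I\le X^TX\le I$ and every $\tau_0\in[0,1]$, with probability at least $1-\delta$ over the data,*

$$
\frac c{\tau_*}\le\sqrt{C_P}\le t_{\rm mic}\le\frac C{\tau_*},\qquad t_{\rm can}\ge\frac c{\tau_*^3}.
$$

*The upper bound is attained with $\gamma$ of order $\tau_*$. In particular,*

$$
\frac{t_{\rm can}}{t_{\rm mic}}\ge\frac cC\,\min\big(\sqrt n,\ \tau_0^{-2}\big).
$$

*Proof.* Work on the event (12), and put $y_*=\log\tau_*$. By Lemma 9, a function $\nu=CJ\,\mathbf 1\{|y-y_*|\le b^2/J\}$ satisfies

$$
\varsigma W'+\nu\ge1+c\,\Theta,\qquad\int\nu\,dy\le C. \tag{14}
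$$

*Step 1: the width of the marginal.* By (14), each of $e^{-W}$ and $e^{-W-y}$ is bounded by a constant times its value at $y_*$. By Lemma 9, $W$ varies by a bounded amount on $|y-y_*|\le1/J$. Hence the density of $y$ is at most $CJ$, and the density of $\tau$ is at most $CJ/\tau_*$. Therefore

$$
\operatorname{Var}y\ge c/J^2,\qquad\operatorname{Var}\tau\ge c\,\tau_*^2/J^2. \tag{15}
$$

*Step 2: the Poincaré constant.* Testing with $s$ gives $C_P\ge\alpha^2\operatorname{Var}\tau\ge c/\tau_*^2$.

For the upper bound, the marginal potential of $\tau$ has slope $(W'+1)/\tau$, and

$$
\varsigma\,\frac{W'+1}\tau\ge\frac{cJ}{\tau_*}-\frac\nu\tau .
$$

It is thus a bounded perturbation of a potential that increases away from $\tau_*$ with slope at least $cJ/\tau_*$. Hardy's inequality on each side of $\tau_*$, followed by the Holley–Stroock perturbation lemma (Bakry et al., 2014), bounds the Poincaré constant of $\tau$ by $C\tau_*^2/J^2$.

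The conditional covariance of $\theta$ is at most $I/\lambda$. Differentiating $\theta=\tau z$ in (10) at fixed $g$ gives $\mathbb E_\tau|\partial_\tau\theta|^2\le n+\sum\xi_i^2\le4n$. Consequently

$$
|\partial_\tau\mathbb E_\tau f|^2\le(\alpha^2+4n)\,\mathbb E_\tau|\nabla f|^2 .
$$

The law of total variance now gives

$$
C_P\le\lambda^{-1}+Cn\,\tau_*^2/J^2\le C/\tau_*^2 .
$$

The rest of (S) holds as well. The density of $\tau$ is of order $\tau^{k-1}$ at zero, with $k>4$, and has Gaussian decay at infinity. The conditional moments of $z$ are bounded in $\tau$. These facts also give $\operatorname{Var}_\pi S<\infty$.

*Step 3: averaged curvature.* Condition (H1) holds with $\Lambda=1$, since $\Delta\ell\le n$ and $\tau^2U''+3\tau U'\le4\tau^2$. By (10),

$$
(z-\nabla L)_i=2m_i+\frac{1-h_i}{\sqrt{1+h_i}}\,g_i .
$$

Substitution in (5) gives

$$
\mathbb E_\tau q=\sum_i\Big(\frac4{1+h_i}-1\Big)\Big(\frac{h_i}{1+h_i}-m_i^2\Big)+3\tau^2-(k-1).
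$$

The first factor in the sum lies in $[-1,3]$, so the sum is at least $-n-3|m|^2\ge-4n$. Decomposing each term as in (11) also bounds its absolute value by $3|D|+4|Z_3|+|Z_2|$. Moreover, $\mathbb E_\tau|w_*|^2\le4|m|^2+n\le4n$.

The fluctuations have the form

$$
V-\mathbb E_\tau V=\sum_i\big[a_i(g_i^2-1)+a_i'g_i\big],\qquad|a_i|\le2,\quad|a_i'|\le10|m_i|.
$$

For $n\ge8$, the Gaussian integral gives

$$
n\log\mathbb E_\tau e^{V/n}\le\mathbb E_\tau V+\frac Cn\sum_i(a_i^2+a_i'^2)\le\mathbb E_\tau V+C .
$$

So (H2) holds with

$$
\kappa=C+\min\big(4n,\ 3|D|+4C_0j\big).
$$

For large $n$, we have $1\le\kappa\le5n\le(A-5)n$ and $\kappa\le C\Theta$.

*Step 4: the Hardy inequality.* For $g\in C_c^\infty(\mathbb R)$ and $\vartheta$ of bounded variation, integration by parts gives

$$
\int(\vartheta'+\vartheta W')\,g^2e^{-W}dy=-2\int\vartheta g\,(g'-W'g)\,e^{-W}dy. \tag{16}
$$

Take $\vartheta=\varsigma\exp\big|\int_{y_*}^y\nu\big|$. Then $1\le|\vartheta|\le C$, and $\vartheta'\ge|\vartheta|\nu$ as measures. By (14), the left side of (16) is at least $c\int\Theta g^2e^{-W}dy$. Since $\Theta\ge1$, Cauchy–Schwarz gives

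$$
\int\Theta g^2e^{-W}dy\le C\int(g'-W'g)^2e^{-W}dy .
$$

This proves (H3) with bounded $K$. Step 2 shows that $C_P/n$ is bounded. Theorem 8 therefore gives $t_{\rm mic}\le C/\tau_*$, with $\gamma=\Gamma/\sqrt{C_P}\asymp\tau_*$.

*Step 5: energy fluctuations.* We have

$$
\mathbb E_\tau S=ny+U(\tau)+\frac12\sum_i\frac{\xi_i^2}{1+h_i}+\text{const}.
$$

Its derivative in $y$ is $n-|m|^2+\tau^2-(k-1)$, which is at least $n/5$ for large $n$. By (15),

$$
\operatorname{Var}_\pi S\ge\frac{n^2}{25}\operatorname{Var}y\ge\frac{cn}{\tau_*^4}.
$$

Theorem 2 now gives $t_{\rm can}\ge c/\tau_*^3$. ∎

The separation can also be counted in velocity refreshments. MCLMC relaxes with $\gamma t=O(1)$. By (3), Langevin dynamics and randomized HMC need $\gamma t\ge c\tau_*^{-4}$, which is of order $n$ for weak signals. This count holds for every constant mass matrix, because a linear change of coordinates leaves $\operatorname{Var}_\pi S$ unchanged.

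### 6.2 Lipschitz likelihoods

Theorem 8 also applies without Gaussian structure or a model for the data.

**Corollary 11.** *Let the prior on $\tau$ be proportional to $\tau^{k-1}e^{-\tau^2/(2\sigma^2)}$, with $k>4$, and let $A=10$. Let $\ell$ be smooth and convex, with $|\nabla\ell|^2$, $\Delta\ell$ and $\sigma^{-2}$ all at most $\Lambda_0$. If the posterior is proper, $C_P<\infty$ and $n\ge n_0(k)$, then*

$$
t_{\rm mic}\le C(k)\sqrt{C_P}\,\big(1+\Lambda_0C_P/n\big)^{1/2}.
$$

For logistic regression with $N$ observations and design $X$, one may take $\Lambda_0=\max(N\|X\|_{\rm op}^2,\sigma^{-2})$, whatever the labels.

*Proof.* Integration by parts gives

$$
\mathbb E_\tau[z\cdot\nabla L]=\mathbb E_\tau[\Delta L-|\nabla L|^2]=n-\mathbb E_\tau|z|^2 .
$$

This quantity has absolute value at most $\Lambda_0\tau^2$. Put $\epsilon^2=\Lambda_0\tau^2/n$. By strong log-concavity, $|z|/\sqrt n$ is sub-Gaussian with variance proxy $1/n$, and its mean is at most $1+\epsilon$.

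The density of $\tau$ is of order $\tau^{k-1}$ at zero, and the Poincaré inequality gives $\tau$ moments of every positive order. Hence (S) holds. Condition (H1) holds for $\Lambda\ge4\Lambda_0$.

From (5),

$$
V\le k+3\Lambda_0\tau^2-2z\cdot\nabla L+2|z|^2/n .
$$

The variable $Y=-4z\cdot\nabla L/n$ satisfies $\mathbb E_\tau Y\le4\epsilon^2$ and $|Y|\le4\epsilon|z|/\sqrt n$. It follows that $\log\mathbb E_\tau e^Y\le C\epsilon^2$. For $\epsilon\le1$, use $e^Y\le1+Y+Y^2e^{|Y|}$. For $\epsilon>1$, use the sub-Gaussian bound directly. That bound also gives $\log\mathbb E_\tau e^{4|z|^2/n^2}\le C(1+\epsilon^2)/n$. By Cauchy–Schwarz, (H2) holds with a constant $\kappa=C(k)$ and $\Lambda=C\Lambda_0$.

Finally,

$$
W'=-k+\tau^2/\sigma^2+\mathbb E_\tau[z\cdot\nabla L]\le-4+2\Lambda_0\tau^2 .
$$

Identity (16) with $\vartheta=-1$ gives $3\|g\|^2\le\|g'-W'g\|^2+2\Lambda_0\|\tau g\|^2$. This is (H3), after increasing $\Lambda$ to $C(k)\Lambda_0$. Apply Theorem 8. ∎

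## 7. Conclusions

Constant speed can change the dimension dependence of a sampler. On the hierarchical Gaussian posteriors of Theorem 10, MCLMC attains the speed limit of Lemma 1 up to a constant. For weak signals, HMC and Langevin dynamics miss that limit by a factor of order at least $\sqrt n$, however they are tuned. The cause is that a uniform dilation does not disturb the velocity distribution on a sphere.

The results concern exact dynamics and $L^2$ relaxation. They do not bound discretization error or the number of gradient evaluations needed by MCLMC. They treat one scale parameter, with a prior that vanishes sufficiently fast at zero, in the centered coordinates of Section 2. A non-centered parameterization (Papaspiliopoulos et al., 2007), when available, is a different remedy and is outside this comparison. The speed-up proved here uses only a constant rescaling of one coordinate.

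## References

- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- M. Betancourt and M. Girolami. Hamiltonian Monte Carlo for hierarchical models. In *Current Trends in Bayesian Methodology with Applications*, 2015.
- Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247, 2023.
- S. Caracciolo, A. Pelissetto and A. Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. *Phys. Rev. Lett.* 72, 1994.
- J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.* 367, 2015.
- S. Duane, A. Kennedy, B. Pendleton and D. Roweth. Hybrid Monte Carlo. *Phys. Lett. B* 195, 1987.
- A. Eberle and F. Lörler. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041, 2024.
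- A. Eberle and F. Lörler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.
- D. Evans, W. Hoover, B. Failor, B. Moran and A. Ladd. Nonequilibrium molecular dynamics via Gauss's principle of least constraint. *Phys. Rev. A* 28, 1983.
- M. Fernandez-de-Retana and A. Almeida. Sampling the funnel: a comprehensive survey of Hamiltonian Monte Carlo for hierarchical Bayesian inference. arXiv:2611.15634, 2026.
- N. Grunewald, F. Otto, C. Villani and M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 2009.
- A. Kolesnikov and E. Milman. Brascamp–Lieb-type inequalities on weighted Riemannian manifolds with boundary. *J. Geom. Anal.* 27, 2017.
- J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.
- T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
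- R. Neal. Slice sampling. *Ann. Statist.* 31, 2003.
- R. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.
- V. H. Nguyen. Dimensional variance inequalities of Brascamp–Lieb type and a local approach to dimensional Prékopa's theorem. *J. Funct. Anal.* 266, 2014.
- O. Papaspiliopoulos, G. Roberts and M. Sköld. A general framework for the parametrization of hierarchical models. *Statist. Sci.* 22, 2007.
- J. Robnik, G. B. De Luca, E. Silverstein and U. Seljak. Microcanonical Hamiltonian Monte Carlo. arXiv:2212.08549, 2022.
- J. Robnik and U. Seljak. Fluctuation without dissipation: Microcanonical Langevin Monte Carlo. arXiv:2303.18221, 2023.
- J. Robnik, R. Cohn-Gordon and U. Seljak. Practical and scalable Hamiltonian Monte Carlo without the Metropolis test. arXiv:2412.08876, 2024.
- D. Wei. Diffusion and mixing in fluid flow via the resolvent estimate. arXiv:1811.11904, 2018.

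## Appendix

The following lemma shows that the boundary $s=0$ plays no role.

**Lemma 12.** *Assume (S).*

*(a) $C_c^\infty(\Omega)$ is a core for the self-adjoint operator $\mathcal L$ associated with the form $\|\nabla f\|^2$.*

*(b) Started from equilibrium, the processes of Section 2 do not explode or leave $\Omega$, and they are stationary.*

*(c) Every $F$ in the $L^2$ domain of $\mathcal G$ satisfies*

$$
\operatorname{Re}\langle\mathcal GF,F\rangle\le-\gamma\|F-\Pi F\|^2,\qquad
\langle\mathcal GF,\Phi\rangle=\langle F,(-B-\gamma\mathcal N)\Phi\rangle
$$

*for all smooth, compactly supported $\Phi$.*

*Proof.* Take smooth cutoffs $\chi_l(x)=a(ls)\,a_0(x/l)$ with values in $[0,1]$. Here $a$ vanishes on $(0,1]$ and equals one on $[2,\infty)$, while $a_0$ is compactly supported and equals one near the origin. Since $1/s\in L^4(\pi)$,

$$
\|\nabla\chi_l\|_{L^4(\pi)}+\|\nabla^2\chi_l\|\to0 .
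$$

As $|\nabla S|\in L^4(\pi)$, also $\|\mathcal L\chi_l\|\to0$.

(a) The functions $f=(1-\mathcal L)^{-1}g$, with $g\in C_c^\infty(\Omega)$, form a core. They are smooth, and both $f$ and $\mathcal Lf$ are bounded. For smooth, compactly supported $\psi$, integration by parts gives

$$
\int\psi^2|\nabla f|^2d\pi\le2\int\psi^2|f\mathcal Lf|\,d\pi+4\int f^2|\nabla\psi|^2d\pi .
$$

Taking $\psi=\partial_i\chi_l$ shows that $\|\nabla\chi_l\cdot\nabla f\|\to0$. Hence $\chi_lf\to f$ in the graph norm.

(b) Consider each process killed on exit or explosion. The equilibrium measure is infinitesimally invariant, and therefore subinvariant for the killed process. Thus $|\dot x|(1+1/s)+|\nabla S|$ has a finite expected integral over every bounded time interval. The position, $\log s$ and the velocity remain bounded on such intervals, so killing almost surely does not occur. Subinvariance then becomes invariance.

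(c) The functions $F=\int_0^\infty e^{-t}P_tg\,dt$, with $g$ smooth and compactly supported, form a core for $\mathcal G$. They are bounded and solve $(1-\mathcal G)F=g$. They are smooth by Hörmander's theorem, whose bracket condition is verified in Robnik and Seljak (2023). The second assertion is then integration by parts. For the first,

$$
\operatorname{Re}\langle\mathcal GF,\chi_lF\rangle\le-\tfrac12\big\langle|F|^2,v\cdot\nabla\chi_l\big\rangle-\gamma\big\|\sqrt{\chi_l}\,(F-\Pi F)\big\|^2,
$$

and the first term on the right tends to zero. Both assertions extend from the core to the domain. ∎
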